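# Learning Preferences with Bestsellers

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer with $m$ customers and $m$ products records $n$ types of interaction, and the $n$ matrices of interaction propensities share $r$ latent features. Farias and Li suggested that such side information might cut the purchases needed per customer from order $r$ to order $r/n$. When traffic is evenly spread, general polynomial-time methods save only a factor of $\sqrt n$. We show that the saving is governed by the concentration of demand.

We assume Poisson counts, bounded propensities, $nr\le m$, and known traffic shares of order at least $1/m$. If the best-selling products are representative of the catalog, our polynomial-time estimator has error equal to the minimax rate, up to one logarithm, plus terms that shrink as the bestsellers become more popular and more representative. No condition number or signal strength enters.

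Suppose product features are i.i.d. and popularity follows a Zipf law with exponent $\alpha<1$. If $\alpha>1/2$ and $n,r$ are at most a small power of $m$, then $O(r\log m/n)$ purchases per customer give any fixed accuracy. For fixed $r\ge2$, equally active customers and $n$ a fixed power of $m$, we find the optimal exponent for every $\alpha$, assuming that noisy XOR is hard. For $\alpha\le1/2$ the saving is only $n^{1/2+o(1)}$.

**Keywords:** personalization; side information; tensor recovery; sparse counts; power laws; statistical-computational gaps

## 1. Introduction

Consider a retailer who wants to know how likely each customer is to buy each product. A model with $r$ latent features takes about $r$ purchases per customer to estimate, and most customers buy far less often. The retailer does, however, also see searches, clicks, page views and many other interactions.

Farias and Li (2019) modeled $n$ such interactions as slices of a tensor that share their customer and product features. Their minimax lower bound led them to a concrete hope: about $r/n$ purchases per customer might be enough. Their guarantees do not reach that regime. The main one depends on a learning rate that vanishes with the purchase probabilities. The one for tensor completion asks for at least $(m^2r^2/n)^{1/3}$ observations per customer in each slice.

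There is also a computational obstacle. If every customer-product pair is equally likely to be observed, the problem contains noisy XOR, and efficient algorithms are believed to save a factor of only $\sqrt n$ (Barak and Moitra (2016)). We show that this obstacle disappears when demand is sufficiently uneven.

### 1.1. Demand Is Uneven

Let $q_j$ be the share of traffic received by the $j$th most popular product. A standard model is the Zipf law $q_j\propto j^{-\alpha}$, and a standard measure of concentration is the Herfindahl index $H=\sum_jq_j^2$.

Imbalance is usually treated as a nuisance, to be trimmed or reweighted away. It is not obvious that it could help. For $\alpha<1$, almost all traffic goes to the long tail, and in our regime almost no customer ever interacts with a top product. Those products therefore cannot tell us the features of a typical customer.

They can, however, tell us how the interaction types relate to one another. We show that this is the only computationally hard part of the problem.

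### 1.2. Our Approach and Contributions

We learn the relation among the interaction types from a small panel of products. A semidefinite program then uses that relation to pool all the slices. The results below assume Poisson counts, bounded propensities, $nr\le m$, and known traffic shares of order at least $1/m$.

**The Linear Saving in Polynomial Time.** Let $d$ be the average exposure per customer in each slice; it bounds the expected number of purchases per customer. If the $K\ge r$ best-selling products span the product features with constant distortion, our mean-squared error is at most of order
$$\frac rd\left(\frac{\log m}{n}+\frac{\log^3m}{\sqrt{nm\,Kq_K^2}}\right).$$
The first term is the minimax rate up to $\log m$. The quantity $Kq_K^2$ is a truncated version of $H$. The tensor may be arbitrarily ill-conditioned, and the noise is not assumed balanced (Theorem 2).

**A Phase Transition.** If noisy XOR is hard and customers are equally active, every efficient estimator needs $d\ge m^{-o(1)}/\sqrt{nmH}$, whatever the popularity law (Theorem 1). For Zipf demand, i.i.d. product features, fixed $r\ge2$ and $n=m^\theta$ with $0<\theta<1$, our bounds meet. The exposure that efficient estimators need is
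$$d=m^{o(1)}\max\left\{\frac1n,\ \frac{1}{\sqrt n\;m^{(\alpha-1/2)_+}}\right\}.$$
The square-root barrier thus holds exactly up to $\alpha=1/2$ (Corollary 1).

**Creating Bestsellers.** A retailer can also send extra traffic to a few random products. For every tensor of slice rank $r$ with entries in $[0,1]$, an extra share of $\sqrt{rn/m}$, up to logarithms, brings the requirement for fixed accuracy down to $d=O(r\log m/n)$ (Corollary 2).

### 1.3. Related Work

**Uniform Sampling.** General polynomial-time guarantees for tensor completion need at least order $m\sqrt n$ observations (Barak and Moitra (2016), Montanari and Sun (2018), Xia et al. (2021), Stephan and Zhu (2024)). For counts, Jain and Orlitsky (2020) learn one low-rank matrix from roughly $rm$ samples. Tang et al. (2026) treat multinomial tensors under signal-strength and incoherence conditions.

**Avoiding the Barrier.** Nearly linear sample sizes are known when whole fibers can be queried (Krishnamurthy and Singh (2013), Zhang (2019)), and when vectors correlated with the latent factors are supplied (Yu and Xi (2022)). The closest result is the wedge sampling of Luo et al. (2026), in which entries are queried in pairs. Its sample bound depends on incoherence and the condition number, and is quadratic in $r$. Our Theorem 2 uses passively collected, independent counts and is linear in $r$.

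**Ideas We Borrow.** Starting inference from a small, densely measured region is the idea of seeding in compressed sensing (Krzakala et al. (2012)). Second moments of degrees govern detection in degree-corrected block models (Gulikers et al. (2017)). Meka et al. (2009) studied matrix completion under power-law sampling. Our first stage estimates Gram matrices from co-occurrences, as do Montanari and Sun (2018) and Cao et al. (2023). Our relaxation of orthogonality constraints is that of Nemirovski (2007) and Naor et al. (2014). Our reduction multiplies clauses that share variables, following Blum et al. (2003) and Bresler and Harbuzova (2026).

## 2. Model and Problem

There are $m\ge3$ customers, $m$ products and $n$ interaction types. The unknown tensor $M$ of propensities has *slice rank* at most $r$ in the sense of Farias and Li:
$$M^k_{ij}=u_i^\top S^kv_j,\qquad u_i,v_j\in\mathbb R^r,\quad S^k\in\mathbb R^{r\times r}.$$
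We assume throughout that $nr\le m$. This is the range in which their lower bound improves with $n$.

### 2.1. Traffic and Counts

Known probability vectors $p$ and $q$ give the traffic shares of customers and products. We order the products so that $q_1\ge\dots\ge q_m$, and assume $p_i,q_j\ge c_0/m$ for a constant $c_0>0$. We observe independent counts
$$X^k_{ij}\sim\mathrm{Poisson}\big(d\,m\,p_iq_j\,M^k_{ij}\big).\tag{1}$$

**Assumption 1 (Bounded Propensities).** *For some $B\ge1$ and all $i,j,k$,*
$$0\le M^k_{ij}\le B,\qquad\sum_{i'}p_{i'}M^k_{i'j}\le1,\qquad\sum_{j'}q_{j'}M^k_{ij'}\le1.$$

The case $B=1$ just says that the entries lie in $[0,1]$. Each slice contains at most $d$ events per customer on average, and we are interested in $d\ll1$.

Model (1) also covers noisy completion. Suppose each entry is sampled a Poisson number of times, and each response lies in $[0,1]$ with mean $M^k_{ij}$. Keeping each sample with probability equal to its response produces (1).

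### 2.2. Representative Panels

The *profile* of product $j$ is the matrix $\rho_j\in\mathbb R^{m\times n}$ with entries $(\rho_j)_{ik}=\sqrt{p_i/n}\,M^k_{ij}$. All profiles lie in one space of dimension at most $r$.

**Definition 1.** *Let $\kappa\ge1$ and $\zeta\ge0$. A panel of products $j_1,\dots,j_K$ is $(\kappa,\zeta)$-representative if, for every $W\in\mathbb R^{m\times n}$,*
$$\sum_{j=1}^mq_j\langle\rho_j,W\rangle^2\le\kappa\Big(\frac1K\sum_{l=1}^K\langle\rho_{j_l},W\rangle^2+\zeta\|W\|_F^2\Big).$$

This holds with $\zeta=0$ if $\sum_jq_jv_jv_j^\top\preceq(\kappa/K)\sum_lv_{j_l}v_{j_l}^\top$. Popularity may therefore be correlated with features, provided the panel spans them.

**Definition 2.** *In a random catalog, the $u_i$ and $S^k$ are arbitrary, and $v_1,\dots,v_m$ are i.i.d. from an arbitrary law under which all entries of $M$ lie in $[0,1]$.*

**Proposition 1.** *For a universal constant $C$, each of the following holds with probability at least $1-m^{-2}$.*

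*(a) In a random catalog, the top $K$ products are $(3,\zeta)$-representative with $\zeta=C(q_1+1/K)\log m$.*

*(b) For any $M$ with entries in $[0,1]$, a panel of $K$ independent draws from $q$ is $(3,\zeta)$-representative with $\zeta=C\log m/K$.*

The proof is in Section A of the Appendix.

### 2.3. Our Problem

We weight errors by traffic:
$$\mathrm{MSE}_k(\hat M)=\mathsf E\sum_{i,j}p_iq_j\big(\hat M^k_{ij}-M^k_{ij}\big)^2,\qquad\mathrm{MSE}(\hat M)=\frac1n\sum_k\mathrm{MSE}_k(\hat M).$$
For a random catalog, the expectation includes the draw of the products. We ask how small $d$ can be if the MSE is to be small.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The unfoldings of a tensor $A$ are $A_{(1)}=[A^1,\dots,A^n]$ and $A_{(2)}=[A^{1\top},\dots,A^{n\top}]$. The symbol $\lesssim$ hides constants that depend only on $c_0$.

## 3. Two Lower Bounds

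The first bound applies to every estimator. It adapts a construction of Farias and Li to counts.

**Proposition 2.** *Let $p$ be uniform and $H=\sum_jq_j^2\le1/r$. For every estimator there is a random catalog with $\mathrm{MSE}\ge c\min\{1,r/(dn)\}$, where $c>0$ is universal.*

The second bound applies to efficient estimators. It rests on a standard conjecture in the line of Feige (2002) and Alekhnovich (2003); see Kothari et al. (2017) for sum-of-squares evidence.

**Assumption 2 (Noisy XOR).** *Fix any even $t\ge4$ and draw $w\in\{\pm1\}^D$ uniformly. Draw $D^{t/2-1}$ independent clauses. Each is a uniform $t$-subset of the variables, labeled by the product of those variables, with the label flipped with probability $1/4$. As $D\to\infty$, polynomial-size circuits have advantage $o(1)$ in distinguishing these clauses from clauses with independent uniform labels.*

**Theorem 1.** *Suppose Assumption 2 holds, $p$ is uniform and $r\ge2$. Fix $\delta>0$ and a polynomial-time estimator. For all sufficiently large $m$, and all $n$, $q$ and $d$ with*
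$$d\le\frac{m^{-\delta}}{\sqrt{nmH}},$$
*there is a random catalog on which the estimator has $\mathrm{MSE}>10^{-3}$.*

Both results are proved in Section B. The difficulty in Theorem 1 is that the popular products of a random catalog are as informative as the others. The reduction must therefore simulate their much larger samples.

Under uniform traffic $mH=1$, and the two thresholds are about $1/n$ and $1/\sqrt n$. They meet when $mH$ reaches $n$.

## 4. An Algorithm for Learning from Bestsellers

**Splitting the Data.** Assign each event independently and uniformly to one of seven copies of the data. With $N=dmn/7$, the copies are independent Poisson tensors with means $Np_iq_jM^k_{ij}/n$. Multiply entry $(i,j,k)$ by $\sqrt{n/(p_iq_j)}/N$. Each copy becomes a tensor $Y$ with
$$\mathsf EY^k_{ij}=A^k_{ij}:=\sqrt{p_iq_j/n}\;M^k_{ij},\qquad\mathrm{Var}\,Y^k_{ij}=M^k_{ij}/N.\tag{2}$$
Write $Y_j=(Y^k_{ij})_{i,k}\in\mathbb R^{m\times n}$ for the data on product $j$, so that $A_j=\sqrt{q_j}\,\rho_j$.

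Four of the copies are used only on the panel $j\le K$. In these, keep each event of product $j$ with probability $q_K/q_j$. Every panel product then has traffic share $f/K$, where $f=Kq_K\le1$. Put $N_0=fN$ and scale these counts by $\sqrt{Kn/p_i}/N_0$ instead. This gives four independent $m\times K\times n$ tensors $Y_0$ with
$$\mathsf E(Y_0)_j=(A_0)_j:=\rho_j/\sqrt K,\qquad\mathrm{Var}\,(Y_0)^k_{ij}=M^k_{ij}/N_0.\tag{3}$$
Finally, set
$$\tau=\frac{m\log m}{N},\qquad\beta=\frac{B\sqrt{Kmn}}{N_0}.$$

**Stage 1: Learning the Interaction Forms.** Write $\mathrm{sym}(Z)=(Z+Z^\top)/2$. From two panel copies $Y_0',Y_0''$, let $\hat V\in\mathbb R^{K\times r}$ hold orthonormal eigenvectors for the $r$ largest eigenvalues of
$$\mathrm{sym}\big((Y_0')_{(2)}(Y_0'')_{(2)}^\top\big).$$

From each of the other two panel copies, form the $m\times rn$ matrix $[Y_0^1\hat V,\dots,Y_0^n\hat V]$. Call the results $G'$ and $G''$. In $\Gamma=\mathrm{sym}(G'^\top G'')$, keep the positive parts of the $r$ largest eigenvalues and set the other eigenvalues to zero. Factor the result as $\hat S^\top\hat S$, where $\hat S=[\hat S^1,\dots,\hat S^n]\in\mathbb R^{r\times rn}$.

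The output of this stage is the subspace
$$\mathcal Z=\big\{[\hat S^1x,\dots,\hat S^nx]:x\in\mathbb R^r\big\}\subseteq\mathbb R^{r\times n}.$$
We will show that the profiles are close, on average, to $U\mathcal Z$ for some $m\times r$ matrix $U$ with orthonormal columns. The panel may be far too sparse to reveal $U$.

**Stage 2: Learning a Filter.** The estimator of Farias and Li chooses $U$ to maximize $\sum_j\|U^\top Y_j\|_F^2$. That objective retains $rn$ noisy coordinates for each product. Knowing $\mathcal Z$, we need to retain only $r$.

Let $x\mapsto[T^1x,\dots,T^nx]$ be an isometry from $\mathbb R^{\dim\mathcal Z}$ onto $\mathcal Z$. We first remove directions that are concentrated on a single slice. Let $P_k$ project onto the eigenvectors of $T^kT^{k\top}$ with eigenvalue at most $1/(n\tau)$, and define
$$L^k=P_kT^k,\qquad Lx=[L^1x,\dots,L^nx],\qquad R=LL^*.$$
The operator $R$ acts on $\mathbb R^{r\times n}$ and satisfies $0\preceq R\preceq I$.

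A *filter* is an operator on $\mathbb R^{m\times n}$ of the form
$$\Phi(W)=\sum_aU_a\,R(U_a^\top W),\qquad\sum_aU_a^\top U_a\preceq I_r,\quad\sum_aU_aU_a^\top\preceq I_m,\tag{4}$$
where $(U_a)$ is a finite family of $m\times r$ matrices. A filter acts on a tensor one product at a time: $(\Phi Y)_j=\Phi(Y_j)$.

Using the fifth copy, choose $\hat\Phi$ to maximize $\langle Y,\Phi Y\rangle$ over filters, to within $r\tau$. The objective and constraints are linear in the positive semidefinite matrix $\sum_a\mathrm{vec}(U_a)\mathrm{vec}(U_a)^\top$, so this is a semidefinite program.

**Stage 3: Projection.** Apply $\hat\Phi$ to the sixth copy to obtain $\tilde A$. Let $\Pi_1$ and $\Pi_2$ project onto the top $r$ left singular vectors of $\tilde A_{(1)}$ and $\tilde A_{(2)}$. With the seventh copy, set $\hat A^k=\Pi_1Y^k\Pi_2$. This is the slice learning algorithm of Farias and Li, with its subspaces computed from filtered data.

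> **Algorithm 1: Bestseller Learning**
>
> **Input:** $X,p,q,d,r,B,K$. If $\beta>1$, return $0$.
> 1. Compute $\mathcal Z$ from the panel.
> 2. Compute the filter $\hat\Phi$.
> 3. Compute $\tilde A$, and then $\hat A$.
>
> **Output:** $\hat M^k_{ij}=\sqrt{n/(p_iq_j)}\,\hat A^k_{ij}$, clipped to $[0,B]$.

### 4.1. Practical Considerations

**Knowing the traffic.** It is enough to know $p$ and $q$ within constant factors. The discrepancy can be absorbed into $M$ and $d$. This preserves slice rank and changes the other parameters only by constant factors.

**Computation.** The algorithm uses a few eigendecompositions and one semidefinite program with a variable of order $mr$. It runs in polynomial time for all $r$ and $n$. We do not claim that a generic solver is practical at the scale of the largest retailers.

## 5. Recovery Guarantees for Bestseller Learning

Side information can help a slice only if the other slices share its structure. Let $\Lambda_k\in[1,n]$ be the smallest number in that interval for which
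$$A^kA^{k\top}\preceq\frac{\Lambda_k}{n}\sum_lA^lA^{l\top}\qquad\text{and}\qquad A^{k\top}A^k\preceq\frac{\Lambda_k}{n}\sum_lA^{l\top}A^l.$$
Our main result is the following.

**Theorem 2.** *In the model of Section 2, suppose Assumption 1 holds and the top $K\ge r$ products are $(\kappa,\zeta)$-representative. Put $h=Kq_K^2$ and*
$$\mathcal R=\frac{r\log m}{dn}+\frac{\kappa Br\log^3m}{d\sqrt{nmh}}+\kappa r\zeta.$$
*Then Algorithm 1 has $\mathrm{MSE}\lesssim\mathcal R$, and $\mathrm{MSE}_k\lesssim\Lambda_k\mathcal R$ for every slice $k$.*

The proof is in Section C. We make three observations.

1. **The leading term.** It matches Proposition 2 up to $\log m$. It involves neither $B$ nor $\kappa$.
2. **The role of $H$.** We have $H/(1+\log m)\le\max_KKq_K^2\le H$. So the second term has the form that Theorem 1 requires, provided a near-maximizing panel is representative.
3. **Uniform traffic.** For uniform $q$ we may take $K=m$, $\kappa=1$ and $\zeta=0$. The MSE is then at most of order $Br\log^3m/(d\sqrt n)$ for every tensor satisfying Assumption 1.

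### 5.1. Power-Law Demand

**Corollary 1.** *Let $q_j\propto j^{-\alpha}$ for a fixed $\alpha\in[0,1)$, and consider random catalogs.*

*(a) Suppose $\alpha>1/2$. Fix $\varepsilon\in(0,1)$ and $0<c<\min\{1-\alpha,\,1-1/(2\alpha)\}$. For large $m$ and all $n,r\le m^c$, Algorithm 1 has $\mathrm{MSE}\le\varepsilon$ once*
$$d\ge\frac{Cr\log m}{\varepsilon n},$$
*where $C$ depends only on $\alpha$ and $c_0$.*

*(b) Fix $r\ge2$ and $\theta\in(0,1)$. Let $n=\lfloor m^\theta\rfloor$, let $p$ be uniform, and put*
$$g=\min\{\theta,\ \theta/2+(\alpha-1/2)_+\}.$$
*Fix $\delta>0$. If $d\ge m^{-g+\delta}$, the worst-case MSE of Algorithm 1 tends to zero. If $d\le m^{-g-\delta}$ and Assumption 2 holds, the worst-case MSE of every polynomial-time estimator stays bounded away from zero.*

*Proof.* The Zipf law has $q_m\ge(1-\alpha)/m$ and
$$q_1\asymp m^{\alpha-1},\qquad mKq_K^2\asymp(m/K)^{2\alpha-1},\qquad mH=m^{(2\alpha-1)_++o(1)}.$$
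Combine Theorem 2 with Proposition 1(a). Because of clipping, the exceptional event contributes at most $m^{-2}$.

For (a), take $K=\lceil C'r\log m/\varepsilon\rceil$ with $C'$ large. Since $c<1-\alpha$, we have $rq_1\log m\to0$, so $r\zeta$ is a small multiple of $\varepsilon$. Since $c<(1-c)(2\alpha-1)$, we have $mh\ge n\log^4m$ for large $m$. The second term of $\mathcal R$ is then at most a constant times the first.

For the upper bound in (b), take $K=m$ if $\alpha\le1/2$, and $K=\lceil\log^2m\rceil$ otherwise. The lower bound follows from Proposition 2 when $g=\theta$, and from Theorem 1 when $g<\theta$. ∎

### 5.2. Creating Bestsellers

Suppose the retailer draws $j_1,\dots,j_K$ independently from $q$ and gives these products an extra share $f\le1$ of traffic. That is, in addition to (1), it observes independent Poisson counts with means $dmp_i(f/K)M^k_{ij_l}$. Stage 1 is run on these counts, with repeated draws treated as separate columns.

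**Corollary 2.** *Let $M$ be any tensor of slice rank at most $r$ with entries in $[0,1]$. Put $K=\lceil dn\rceil$ and $f=\log^2m\,\sqrt{nK/m}$. If $dn\ge r$ and $f\le1$, then*
$$\mathrm{MSE}\lesssim\frac{r\log m}{dn}.$$

*Proof.* Section C uses the panel only through (3), Definition 1, and the inequalities $r\le K\le m$ and $f\le1$. So Theorem 2 applies with $h=f^2/K$. By Proposition 1(b), each term of $\mathcal R$ is $O(r\log m/(dn))$. The same is true of the exceptional probability $m^{-2}$. ∎

For fixed accuracy we take $d\asymp r\log m/n$, which gives $f\asymp\log^{5/2}m\,\sqrt{rn/m}$. The extra traffic therefore vanishes whenever $rn=o(m/\log^5m)$.

## 6. Conclusion

Up to a logarithm, the saving that Farias and Li hoped for can be had in polynomial time, provided some representative set of products is popular enough. For random catalogs under Zipf demand, and assuming noisy XOR is hard, the square-root barrier gives way exactly at exponent $1/2$. Three questions remain.

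1. **Scalability.** Can the semidefinite program be replaced by a nearly linear-time method?
2. **Rank in the hard regime.** Theorem 1 uses only rank two. We have not shown that the factor $r$ in the second term of $\mathcal R$ is necessary.
3. **Skew on both sides.** Theorem 2 tolerates very active customers but does not exploit them. What is the threshold when both $p$ and $q$ follow power laws?

## References

Alekhnovich M (2003) More on average case vs approximation complexity. *FOCS*.

Barak B, Moitra A (2016) Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Bhatia R (1997) *Matrix Analysis* (Springer).

Blum A, Kalai A, Wasserman H (2003) Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM* 50(4).

Bresler G, Harbuzova A (2026) Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

Cao S, Liang P, Valiant G (2023) One-sided matrix completion from two observations per row. *ICML*.

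Farias VF, Li AA (2019) Learning preferences with side information. *Management Science* 65(7).

Feige U (2002) Relations between average case complexity and approximation complexity. *STOC*.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli* 1.

Gulikers L, Lelarge M, Massoulié L (2017) Non-backtracking spectrum of degree-corrected stochastic block models. *ITCS*.

Jain A, Orlitsky A (2020) Linear-sample learning of low-rank distributions. *NeurIPS*.

Kothari PK, Mori R, O'Donnell R, Witmer D (2017) Sum of squares lower bounds for refuting any CSP. *STOC*.

Krishnamurthy A, Singh A (2013) Low-rank matrix and tensor completion via adaptive sampling. *NeurIPS*.

Krzakala F, Mézard M, Sausset F, Sun YF, Zdeborová L (2012) Statistical-physics-based reconstruction in compressed sensing. *Physical Review X* 2.

Luo H, Ma A, Stephan L, Zhu Y (2026) Wedge sampling: Efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.

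Meka R, Jain P, Dhillon IS (2009) Matrix completion from power-law distributed samples. *NeurIPS*.

Montanari A, Sun N (2018) Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics* 71(11).

Naor A, Regev O, Vidick T (2014) Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing* 10.

Nemirovski A (2007) Sums of random symmetric matrices and quadratic optimization under orthogonality constraints. *Mathematical Programming* 109.

Powers RT, Størmer E (1970) Free states of the canonical anticommutation relations. *Communications in Mathematical Physics* 16.

Stephan L, Zhu Y (2024) A non-backtracking method for long matrix and tensor completion. *COLT*.

Tang R, Chhor J, Klopp O, Tsybakov AB, Zhang AR (2026) Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858.

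Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4).

Tropp JA (2016) The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*.

Xia D, Yuan M, Zhang CH (2021) Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Annals of Statistics* 49(1).

Yu CL, Xi X (2022) Tensor completion with nearly linear samples given weak side information. arXiv:2007.00736.

Zhang A (2019) Cross: Efficient low-rank tensor completion. *Annals of Statistics* 47(2).

## A. Tools and Proof of Proposition 1

Write $\ell=\log m$. We use two published inequalities. Let $Z=\sum_tZ_t$ be a finite sum of independent centered $d_1\times d_2$ matrices, and put $v=\max\{\|\mathsf EZZ^\top\|,\|\mathsf EZ^\top Z\|\}$.

If $\|Z_t\|\le b$ for all $t$, the matrix Bernstein inequality (Tropp (2012), Theorem 1.6) gives
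$$\mathsf P(\|Z\|\ge x)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).\tag{5}$$
Without any bound on the summands, Tropp (2016, Theorem I) gives
$$\big(\mathsf E\|Z\|^2\big)^{1/2}\lesssim\sqrt{v\log(d_1+d_2)}+\log(d_1+d_2)\big(\mathsf E\max_t\|Z_t\|^2\big)^{1/2}.\tag{6}$$

A *Poisson series* is a finite sum $\sum_t(\xi_t-\lambda_t)F_t$, where the $\xi_t\sim\mathrm{Poisson}(\lambda_t)$ are independent and the $F_t$ are fixed matrices. Its *jump size* is $\max_t\|F_t\|$.

**Lemma 1.** *Suppose all dimensions, and the number of indices $c$, are at most $m^2$.*

*(i) If the $Z_c$ are Poisson series with variance parameter at most $v$ and jump size at most $b$, then $\mathsf E\max_c\|Z_c\|^2\lesssim\ell v+\ell^2b^2$.*

*(ii) Let the $z_c$ be independent vector-valued Poisson series with jump size at most $b$ and covariances $\Sigma_c$. Suppose $\operatorname{tr}\Sigma_c\le s$ for all $c$ and $\|\sum_c\Sigma_c\|\le w$. If $(z_c')$ is an independent copy of $(z_c)$, then*
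$$\mathsf E\Big\|\sum_cz_cz_c'^\top\Big\|\lesssim\ell^3\big(\sqrt{sw}+s+b^2\big).$$

*Proof.* A Poisson variable is a limit of sums of independent Bernoulli variables, so (5) holds for Poisson series. A union bound and integration of the tail give (i).

For (ii), the variance parameter of the sum is $\|\sum_c(\operatorname{tr}\Sigma_c)\Sigma_c\|\le sw$. By independence and (i),
$$\big(\mathsf E\max_c\|z_c\|^2\|z_c'\|^2\big)^{1/2}\le\mathsf E\max_c\|z_c\|^2\lesssim\ell s+\ell^2b^2.$$
Now apply (6). ∎

The next lemma recovers a factor from its Gram matrix without an eigenvalue gap.

**Lemma 2.** *Let $\hat S$ be obtained from a symmetric matrix $\Gamma$ as in Stage 1. Suppose $S_*$ has $r$ rows and $\Gamma-S_*^\top S_*=\Delta_1+\Delta_2$. Then some orthogonal $r\times r$ matrix $O$ satisfies*
$$\|O\hat S-S_*\|_F^2\le4r\|\Delta_1\|+2\|\Delta_2\|_*.$$

*Proof.* Put $F=\hat S^\top\hat S$ and $F_*=S_*^\top S_*$. Let $\|\cdot\|_{(2r)}$ be the sum of the $2r$ largest singular values.

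In any unitarily invariant norm, two symmetric matrices are at least as far apart as their diagonal matrices of ordered eigenvalues (Lidskii's theorem; see Bhatia (1997)). Hence $F$ is a nearest positive semidefinite matrix of rank at most $r$ to $\Gamma$ in the norm $\|\cdot\|_{(2r)}$. Since $F-F_*$ has rank at most $2r$,
$$\|F-F_*\|_*=\|F-F_*\|_{(2r)}\le2\|\Gamma-F_*\|_{(2r)}\le4r\|\Delta_1\|+2\|\Delta_2\|_*.$$
By polar decomposition, $\|\hat SS_*^\top\|_*=\|F^{1/2}F_*^{1/2}\|_*\ge\operatorname{tr}(F^{1/2}F_*^{1/2})$. Therefore
$$\min_O\|O\hat S-S_*\|_F^2=\operatorname{tr}F+\operatorname{tr}F_*-2\|\hat SS_*^\top\|_*\le\|F^{1/2}-F_*^{1/2}\|_F^2\le\|F-F_*\|_*.$$
The last step is the inequality of Powers and Størmer (1970). ∎

**Proof of Proposition 1.** View the profiles as vectors of norm at most one in a fixed space of dimension at most $r$. Take i.i.d. profiles with second moment $\bar\Sigma$, and fixed nonnegative weights $w_l$ that sum to one. Put $\Sigma_w=\sum_lw_l\rho_l\rho_l^\top$ and $J=(\bar\Sigma+\zeta I)^{-1/2}$.

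The matrix $J(\Sigma_w-\bar\Sigma)J$ is a sum of independent centered terms, and both $b$ and $v$ in (5) are at most $w_{\max}/\zeta$. If $\zeta\ge Cw_{\max}\ell$, then with probability at least $1-m^{-2}/2$,
$$\tfrac12\bar\Sigma-\tfrac12\zeta I\preceq\Sigma_w\preceq\tfrac32\bar\Sigma+\tfrac12\zeta I.$$
For (a), use the upper bound with weights $q_j$ and the lower bound with weights $1/K$ on the panel. For (b), we have $\bar\Sigma=\sum_jq_j\rho_j\rho_j^\top$, and the lower bound suffices. ∎

## B. Proofs of Proposition 2 and Theorem 1

### B.1. Proof of Proposition 2

Take $S^k=I$, and draw each $v_j$ uniformly from the standard basis of $\mathbb R^r$. Draw the coordinates $u_{ia}$ independently from a fixed smooth prior on $[1/2,1]$ that vanishes at the endpoints and has finite Fisher information $I_0$.

Reveal the $v_j$, and let $Q_a$ be the traffic share of products with $v_j=e_a$. A sufficient statistic for $u_{ia}$ is Poisson with mean $dnQ_au_{ia}$, and its Fisher information is at most $2dnQ_a$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for $u_{ia}$ below by $1/(2dnQ_a+I_0)$. By Jensen's inequality, the Bayes MSE is at least
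$$\mathsf E\sum_a\frac{Q_a}{2dnQ_a+I_0}\ge\frac{1}{2dn\,\mathsf E\sum_aQ_a^2+I_0}\ge\frac1{2dn(H+1/r)+I_0}.$$
The claim follows because $H\le1/r$. ∎

### B.2. Proof of Theorem 1

We may assume $\delta\le1/2$. Suppose that for infinitely many $m$ there are admissible $n,q,d$ for which the estimator has MSE at most $10^{-3}$ on every random catalog. We build a distinguisher that takes these parameters as advice.

Let $\nu=\lfloor m^{\delta/8}\rfloor$, so that $d\sqrt{mnH}\le\nu^{-8}$. Let $t_1,t_2$ be the least nonnegative integers with
$$m':=\nu^{2t_1}\ge m,\qquad n':=\nu^{2t_2}\ge n.$$
Then $m'n'\le\nu^4mn$. For large $m$ we have $t_2\le t_1$ and $8\le t_1\le\lceil5/\delta\rceil$. Put $t=6\lceil5/\delta\rceil$.

Take an instance of Assumption 2 on $t\nu$ variables. Divide the variables into $t$ blocks of size $\nu$, and keep the clauses that have one variable in each block. Each clause is kept with probability at least $t!/t^t$. From the kept clauses, form independent batches indexed by $a=0,\dots,t_1$, each of Poisson size with mean $\nu^{t/2-2}$. There are enough clauses with probability $1-o(1)$.

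**Step 1: Shorter clauses for more popular products.** In batch $a$, put $e=t_1+t_2+a\le t/2$. Sort the clauses into buckets by their variables in the last $t-e$ blocks. The $\nu^{t-e}$ bucket sizes are independent Poisson variables with mean $\lambda=\nu^{e-t/2-2}\le1$. Each bucket holds exactly two clauses with probability at least $\lambda^2/6$. So, with probability $1-o(1)$, there are at least $\nu^{e-4}/12$ such buckets.

In each such bucket, multiply the two labels. The shared variables cancel, leaving a uniform ordered pair of variables in each of the first $e$ blocks. Read the first $t_1$ pairs as an index $i\in[m']$, the next $t_2$ pairs as $k\in[n']$, and the last $a$ pairs as $j\in[\nu^{2a}]$.

Given $w$, these derived samples are i.i.d. with uniform indices. In the null case their labels are uniform. In the planted case the label has mean $x_iy_j^{(a)}z_k/4$, where $x_i,y_j^{(a)},z_k$ are signs determined by $w$. The signs $x_i$ and $z_k$ are the same in every batch.

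**Step 2: Matching the traffic.** Batch $a$ serves the products with $\nu^{2a-2}<j\le\min\{m,\nu^{2a}\}$. These satisfy
$$q_j\le\sqrt{H/j}\le\bar q_a:=\sqrt H\,\nu^{1-a}.$$
Use a Poisson number of derived samples, with mean
$$d\,\bar q_a\,m'n'\nu^{2a}=d\sqrt{Hm'n'}\;\nu^{e+1}\le\nu^{e-5}.$$
By Markov's inequality, the supply from Step 1 suffices with probability $1-o(1)$.

Discard samples with $i>m$, with $k>n$, or with $j$ not served by the batch. Keep each remaining sample with probability $q_j/\bar q_a$. Up to total variation distance $o(1)$, each cell $(i,j,k)$ now has an independent $\mathrm{Poisson}(dq_j)$ number of labeled samples.

**Step 3: Counts.** Draw an independent uniform sign for each product. Let $X^k_{ij}$ count the samples in cell $(i,j,k)$ whose label equals the sign of product $j$. Then $X$ follows (1), with
$$M\equiv\tfrac12\quad\text{(null)},\qquad M^k_{ij}=\tfrac12+\tfrac18x_iy_jz_k\quad\text{(planted)}.$$
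Given $w$, the $y_j$ are i.i.d. uniform signs. Both cases are therefore random catalogs of slice rank at most two.

In the weighted norm that defines the MSE, a planted tensor is at distance exactly $1/8$ from the constant $1/2$. Declare the instance planted if $\hat M$ is farther than $1/16$ from that constant. By Markov's inequality, each type of error has probability at most $0.256+o(1)$. This contradicts Assumption 2. ∎

## C. Proof of Theorem 2

The proof has one step for each stage of the algorithm. We begin with three consequences of Assumption 1:
$$\|A^k\|^2\le\frac1n,\qquad\|A_j\|_F^2\le Bq_j,\qquad\max\Big\{\sum_iM^k_{ij},\ \sum_jM^k_{ij}\Big\}\le\frac m{c_0}.\tag{7}$$
The last two are immediate. For the first, let $x,y$ be unit vectors. By Cauchy-Schwarz,
$$\sum_{i,j}\sqrt{p_iq_j}\,M^k_{ij}x_iy_j\le\Big(\sum_{i,j}q_jM^k_{ij}x_i^2\Big)^{1/2}\Big(\sum_{i,j}p_iM^k_{ij}y_j^2\Big)^{1/2}\le1.$$

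Since $\tau=7\ell/(dn)$ and $\beta=7B/(d\sqrt{nmh})$, we have
$$\mathcal R\asymp r\tau+\kappa r(\ell^3\beta+\zeta).$$
If $\beta>1$, the zero estimate has $\mathrm{MSE}_k=n\|A^k\|_F^2\le r\lesssim\mathcal R$. We may therefore assume $\beta\le1$.

The inequalities $r\le K\le m$, $rn\le m$ and $N_0\le N$ give
$$\frac{BK}{N_0}\le\beta,\qquad\frac{Brn}{N}\le\frac{Brn}{N_0}\le\beta,\qquad\frac{Bmn}{N^2}\le\beta^2.\tag{8}$$
Each entry of a panel copy has variance at most $B/N_0$. Its jump size is at most $\sqrt{Kmn/c_0}/N_0\lesssim\beta$.

### C.1. Step 1: The Panel Determines the Interaction Forms

**Lemma 3.** *There is a random $m\times r$ matrix $U_*$ with orthonormal columns, determined by $M$ and the panel data, whose range contains the columns of every $A^k$, such that*
$$\eta^2:=\sum_{j=1}^m\operatorname{dist}(A_j,U_*\mathcal Z)^2\qquad\text{satisfies}\qquad\mathsf E\eta^2\lesssim\kappa r(\ell^3\beta+\zeta).$$

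*Proof.* We analyze the two eigendecompositions, and then pass from the panel to the catalog.

*The first eigendecomposition.* Put $F=(A_0)_{(2)}$. Let $E',E''$ be the noise matrices in the first two unfolded panel copies, and let $\bar E$ be their average. Let $\hat P=\hat V\hat V^\top$, let $P$ be a rank-$r$ orthogonal projection with $PF=F$, and let $Q$ project onto the row space of $F$. Write $e_0=\|(I-\hat P)F\|_F$.

The choice of $\hat V$ gives $\langle\hat P-P,(F+E')(F+E'')^\top\rangle\ge0$. Expanding,
$$e_0^2\le2e_0\|\bar EQ\|_F+2r\|E'E''^\top\|,$$
and hence
$$e_0^2\le4\|\bar EQ\|_F^2+4r\|E'E''^\top\|.$$
By (8), $\mathsf E\|\bar EQ\|_F^2\le rKB/N_0\le r\beta$. Apply Lemma 1(ii) to the columns of $E'$ and $E''$, with $s=BK/N_0\le\beta$, $w=Bmn/N_0$ and $b\lesssim\beta$. Since $\sqrt{sw}=\beta$, we obtain
$$\mathsf Ee_0^2\lesssim\ell^3r\beta.\tag{9}$$

*The second eigendecomposition.* Condition on $\hat V$, and put $G=[A_0^1\hat V,\dots,A_0^n\hat V]$. Write $G'=G+Z'$ and $G''=G+Z''$, and let $\bar Z=(Z'+Z'')/2$.

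Fix an $m\times r$ matrix $U$ with orthonormal columns whose range contains the columns of every $A^k$. Then $G=UU^\top G$. With $S_*=U^\top(G+\bar Z)$,
$$\Gamma-S_*^\top S_*=\mathrm{sym}(Z'^\top Z'')-\bar Z^\top UU^\top\bar Z.$$
Take $O$ from Lemma 2 and set $U_*=UO$. Since $US_*-G=UU^\top\bar Z$,
$$\|U_*\hat S-G\|_F^2\lesssim r\|Z'^\top Z''\|+\|U^\top\bar Z\|_F^2.$$
Each of the $r^2n$ entries of $U^\top\bar Z$ has variance at most $B/N_0$. So the last term has mean at most $r\beta$.

The rows of $Z'$ are independent vectors in $\mathbb R^{rn}$, each with covariance at most $(B/N_0)I$. Lemma 1(ii) applies with $s=Brn/N_0\le\beta$, $w=Bm/N_0$ and $b\lesssim\beta$. Here $\sqrt{sw}\le\beta$ because $r\le K$. Thus
$$\mathsf E\|U_*\hat S-G\|_F^2\lesssim\ell^3r\beta.\tag{10}$$

*From the panel to the catalog.* In the tensor with slices $U_*\hat S^k\hat V^\top$, the matrix belonging to each product lies in $U_*\mathcal Z$. Therefore
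$$\frac1K\sum_{j\le K}\operatorname{dist}(\rho_j,U_*\mathcal Z)^2\le\sum_k\|A_0^k-U_*\hat S^k\hat V^\top\|_F^2=e_0^2+\|U_*\hat S-G\|_F^2.\tag{11}$$

Let $P_\rho$ project onto the span of the profiles, so that $\operatorname{tr}P_\rho\le r$. Apply Definition 1 to $P_\rho W$, and sum over $W$ in an orthonormal basis of $(U_*\mathcal Z)^\perp$. This gives
$$\eta^2\le\kappa\Big(\frac1K\sum_{j\le K}\operatorname{dist}(\rho_j,U_*\mathcal Z)^2+r\zeta\Big).$$
The lemma follows from (9), (10) and (11). ∎

### C.2. Step 2: The Semidefinite Program

Condition on the panel data. Put $\Theta=\sum_kL^kL^{k\top}$. Since $\sum_kT^{k\top}T^k=I$, the construction of $L$ gives
$$\sum_kL^{k\top}L^k\preceq I,\quad\operatorname{tr}\Theta\le r,\quad\|L^k\|^2\le\frac1{n\tau},\quad\sum_k\operatorname{rank}(I-P_k)\le rn\tau.\tag{12}$$

Every filter satisfies $0\preceq\Phi\preceq I$, by the second constraint in (4). By the first constraint,
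$$\operatorname{tr}\Phi=\sum_{a,k}\|U_aL^k\|_F^2\le r.$$
Define the *deficiency* of a filter by
$$D(\Phi)=\langle A,(I-\Phi)A\rangle.$$

We first show that some filter has small deficiency.

**Lemma 4.** *The filter $\Phi_*$ given by the single matrix $U_*$ has $D(\Phi_*)\le3r\tau+2\eta^2$.*

*Proof.* Put $Z_j=U_*^\top A_j$, so that $A_j=U_*Z_j$. On $\mathbb R^{r\times n}$, let $\Pi$ project onto $\mathcal Z$, and let $\mathcal P$ apply $P_k$ to the $k$th column. Then $R=\mathcal P\Pi\mathcal P$, and
$$\begin{aligned}D(\Phi_*)&=\sum_j\Big(\|(I-\mathcal P)Z_j\|_F^2+\|(I-\Pi)\mathcal PZ_j\|_F^2\Big)\\&\le3\sum_j\|(I-\mathcal P)Z_j\|_F^2+2\eta^2.\end{aligned}$$
The last sum equals $\sum_k\|(I-P_k)U_*^\top A^k\|_F^2$. By (7) and (12), it is at most $rn\tau\cdot(1/n)=r\tau$. ∎

Next, no filter can fit much noise. This is where the factor $n$ is saved.

**Lemma 5.** *Let $E=Y-A$ be the noise in the fifth copy, and let $\omega=\sup_\Phi\langle E,\Phi E\rangle$. Then $\mathsf E\omega\lesssim r\tau$.*

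*Proof.* Put $J=(I+\Theta)^{1/2}$, and define a linear map on $\mathbb R^{m\times r}$ by
$$\mathcal E(W)=\sum_kE^{k\top}WJ^{-1}L^k.$$
For every filter,
$$\langle E,\Phi E\rangle=\sum_a\Big\|\sum_kE^{k\top}U_aL^k\Big\|_F^2=\sum_a\|\mathcal E(U_aJ)\|_F^2\le\|\mathcal E\|^2\operatorname{tr}(I+\Theta)\le2r\|\mathcal E\|^2.$$

As a matrix, $\mathcal E$ is the Poisson series $\sum_{i,j,k}E^k_{ij}\,(e_je_i^\top)\otimes(L^{k\top}J^{-1})$. Its two variance matrices are block diagonal, with blocks
$$\sum_{j,k}\frac{M^k_{ij}}N\,J^{-1}L^kL^{k\top}J^{-1}\qquad\text{and}\qquad\sum_{i,k}\frac{M^k_{ij}}N\,L^{k\top}J^{-2}L^k.$$
By (7) and (12), both have norm at most $m/(c_0N)$. The squared jump size is at most
$$\frac{m^2n}{c_0^2N^2}\cdot\frac1{n\tau}=\frac{m}{c_0^2N\ell}.$$
Lemma 1(i) gives $\mathsf E\|\mathcal E\|^2\lesssim\ell m/N=\tau$. ∎

The residual of a filter may have large rank. The next lemma shows that its nuclear norm nevertheless behaves as if the rank were $O(r)$. This is why no condition number is needed.

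**Lemma 6.** *Every filter satisfies $\big\|((I-\Phi)A)_{(1)}\big\|_*\le\sqrt{2rD(\Phi)}$.*

*Proof.* Put $\Omega=\sum_aU_aU_a^\top$. For each product,
$$(I-\Phi)A_j=(I-\Omega)A_j+\sum_aU_a\,(I-R)(U_a^\top A_j).\tag{13}$$
Correspondingly, $D(\Phi)=D_1+D_2$, where
$$D_1=\sum_j\langle A_j,(I-\Omega)A_j\rangle,\qquad D_2=\sum_{a,j}\langle U_a^\top A_j,(I-R)(U_a^\top A_j)\rangle.$$

Place the matrices (13) side by side. Up to the order of the columns, this is the mode-1 unfolding.

The first part has rank at most $r$. Its squared Frobenius norm is at most $D_1$, because $(I-\Omega)^2\preceq I-\Omega$. Its nuclear norm is therefore at most $\sqrt{rD_1}$.

The second part is the product of $[U_1,U_2,\dots]$ and the block matrix with blocks $(I-R)(U_a^\top A_j)$. These two factors have squared Frobenius norms at most $r$ and $D_2$. The nuclear norm of their product is therefore at most $\sqrt{rD_2}$. Adding the two bounds proves the lemma. ∎

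**Lemma 7.** *Conditionally on the panel data, $\mathsf ED(\hat\Phi)\lesssim\eta^2+r\tau+\ell^2r\beta$.*

*Proof.* Let $V$ hold the left singular vectors of $A_{(2)}$ whose squared singular values exceed $\beta$. Write $A=A_++A_-$, where $A_+^k=A^kVV^\top$. Then $\|A_-\|_F^2\le r\beta$. By (7), the rows $V_j$ of $V$ satisfy
$$\beta\|V_j\|^2\le\|A_j\|_F^2\le Bq_j.$$

The matrix $[E^1V,\dots,E^nV]$ is a Poisson series; let $\chi$ be its operator norm. Its two variance matrices have norms at most $Brn/N$ and $m/(c_0N)$. By (8), its squared jump size is at most
$$\max_{i,j}\frac{n\|V_j\|^2}{p_iq_jN^2}\le\frac{Bmn}{c_0\beta N^2}\lesssim\beta.$$
Lemma 1(i) and (8) give
$$\mathsf E\chi^2\lesssim\tau+\ell^2\beta.\tag{14}$$

Now put $\Psi(\Phi)=\langle Y,\Phi Y\rangle-\|A\|_F^2-2\langle A_+,E\rangle$. This differs from the objective by a quantity that does not depend on $\Phi$. Expanding,
$$\Psi(\Phi)+D(\Phi)=-2\langle(I-\Phi)A_+,E\rangle+2\langle\Phi A_-,E\rangle+\langle E,\Phi E\rangle.$$

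A filter commutes with multiplying all slices on the right by $VV^\top$. So Lemma 6 gives
$$2|\langle(I-\Phi)A_+,E\rangle|\le2\chi\sqrt{2rD(\Phi)}\le\tfrac12D(\Phi)+4r\chi^2.$$
Since $0\preceq\Phi\preceq I$, we also have $2|\langle\Phi A_-,E\rangle|\le\|A_-\|_F^2+\omega$. Hence, simultaneously for all filters,
$$|\Psi(\Phi)+D(\Phi)|\le\tfrac12D(\Phi)+\Delta,\qquad\Delta:=4r\chi^2+r\beta+2\omega.$$

Because $\Psi(\hat\Phi)\ge\Psi(\Phi_*)-r\tau$, it follows that
$$D(\hat\Phi)\le3D(\Phi_*)+4\Delta+2r\tau.$$
Take expectations, and use Lemmas 4 and 5 and the bound (14). ∎

### C.3. Final Steps

Lemmas 3 and 7 give $\mathsf ED(\hat\Phi)\lesssim\mathcal R$.

The sixth copy is independent of $\hat\Phi$. Using $(I-\hat\Phi)^2\preceq I-\hat\Phi$, $\operatorname{tr}\hat\Phi^2\le r$ and (7),
$$\begin{aligned}\mathsf E\|\tilde A-A\|_F^2&=\mathsf E\|(I-\hat\Phi)A\|_F^2+\mathsf E\sum_{i,k}(\hat\Phi^2)_{ik,ik}\sum_j\frac{M^k_{ij}}N\\&\le\mathsf ED(\hat\Phi)+\frac{rm}{c_0N}\lesssim\mathcal R.\end{aligned}\tag{15}$$

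For $t=1,2$, the matrix $\Pi_t\tilde A_{(t)}$ is a best rank-$r$ approximation to $\tilde A_{(t)}$, and $A_{(t)}$ has rank at most $r$. Thus
$$\|(I-\Pi_t)A_{(t)}\|_F\le2\|\tilde A-A\|_F.\tag{16}$$

The seventh copy is independent of both projections, so
$$\mathsf E\|\hat A^k-A^k\|_F^2\le\mathsf E\|(I-\Pi_1)A^k\|_F^2+\mathsf E\|A^k(I-\Pi_2)\|_F^2+\frac{Br^2}{N}.\tag{17}$$
Clipping cannot increase the error, so $\mathrm{MSE}_k\le n\,\mathsf E\|\hat A^k-A^k\|_F^2$. By (8), $nBr^2/N\le r\beta$.

Summing (17) over $k$ and applying (15) and (16) gives $\mathrm{MSE}\lesssim\mathcal R$.

For a single slice, the definition of $\Lambda_k$ gives
$$n\|(I-\Pi_1)A^k\|_F^2\le\Lambda_k\|(I-\Pi_1)A_{(1)}\|_F^2,$$
and likewise for $\Pi_2$. Then (15), (16) and (17) give $\mathrm{MSE}_k\lesssim\Lambda_k\mathcal R$. ∎
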